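# Optimal Generalization of a Single Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the rate at which a decision tree can learn from real-valued features. Fix any tree structure with $L$ leaves on $\ell$ features, let $\Lambda=L\log_2(2\ell)$, and let $r$ be the best risk achievable with this structure. We show that an empirical risk minimizer with suitably placed thresholds has expected excess risk $O(\sqrt{r\Lambda/m}+\Lambda/m)$ on $m$ examples. No learner does better in the worst case, whether or not it outputs a tree. The usual logarithm of the sample size is absent, although it cannot be removed for arbitrary thresholds. The proof shows that every tree can be replaced, without a new training error, by a *tight* tree, and that the number of tight trees with at most $k$ errors is bounded independently of $m$. From this we derive an oracle inequality over all trees that needs no validation set, covers ordinal and nominal features, and does not depend on the number of classes. Finally, we show how to tighten any given tree in time almost linear in $m$.

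## 1. Introduction

Forests and boosted ensembles have become standard predictors for tabular data. Learning theory has moved in a similar direction, since a learner that is optimal for every VC class must be allowed to leave the class, for instance by voting. Yet a single decision tree remains the natural model when a person has to read and justify each prediction. One would therefore like to know how many examples a tree needs, and whether insisting on one tree has a statistical price.

Leboeuf, LeBlanc and Marchand (2020, 2022) approached the first question by counting the partitions that a tree structure can realize. For two classes, their count bounds the risk of a tree with $L$ leaves and $k$ training errors by $2k/m+O(L\log(m\ell)/m)$. They used this bound to prune without cross-validation, and observed that its complexity term is disproportionately large.

No improvement of the growth function or of the VC dimension can remove the factor $\log m$. Even a smallest error-free tree can have risk of order $(\log m)/m$, as Example 3 shows. For some VC classes, every learner that stays in the class pays such a logarithm.

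We prove that decision trees do not have to pay it. On $\ell$ real-valued features, we construct a tree $\hat t$ such that, with probability at least $1-\delta$, every tree $t$ with any number $L_t$ of leaves satisfies

$$R(\hat t)\le R(t)+K\sqrt{\frac{R(t)\,\big(L_t\log_2(2\ell)+\ln(1/\delta)\big)}{m}}+K\,\frac{L_t\log_2(2\ell)+\ln(1/\delta)}{m}.$$

Here $R$ is the risk and $K$ is a universal constant. The resulting rate is minimax optimal for every structure, so ensembles have no worst-case statistical advantage in competing with the best tree, beyond a constant factor.

The main idea is to let the sample hold the tree in place, much as support vectors hold a hyperplane. One example per node and per leaf turns out to be enough. This allows us to replace the sample size by the number of errors when counting trees.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 introduces tight trees. Sections 5 and 6 give their combinatorial and statistical analyses, and Section 7 applies them to pruning. The longer proofs are in the appendices.

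## 2. Related Work

Kearns and Mansour (1998) showed that generalization bounds can guide pruning. Yıldız (2015) gave lower bounds on the VC dimension of trees of a fixed structure. Leboeuf et al. (2020, 2022) proved the upper bound $O(L\log(L\ell))$ for real-valued features and extended their counting method to categorical ones. More recently, Xu, Ghosh and Tan (2026) proved oracle inequalities for empirical risk minimization over trees. To our knowledge, all previous distribution-free fast rates for trees with arbitrary real thresholds contain a logarithm of the sample size.

For a general class of VC dimension $d$, the optimal excess risk is of order $\sqrt{rd/m}+d/m$. It was attained by Hanneke (2016) for $r=0$, by Hanneke, Larsen and Zhivotovskiy (2024) for most values of $r$, and by Mathiasen, Qian and Zhivotovskiy (2026) in general. These learners are improper, meaning that their output need not belong to the class. For some classes this is necessary, both for $r=0$ (Bousquet et al., 2020) and for $r>0$ (Hanneke et al., 2024).

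The closest precedent for our approach is stable sample compression (Zhivotovskiy, 2017), with which Bousquet et al. (2020) proved that the support vector machine is an optimal proper learner of halfspaces without noise. We borrow several other tools. Our count combines the random sampling argument of Clarkson and Shor (1989) with the argument behind the set-pair inequality of Tuza (1987). Risk bounds in terms of the number of discarded constraints appear in convex optimization (Campi and Garatti, 2011). Bounding a packing number through a random sample goes back to Dudley (1978). Ordyniak and Szeider (2021) and Kobourov et al. (2023) use monotonicity and binary search to find the thresholds of an error-free tree.

Our contribution is the support structure of decision trees, which form a non-convex class, and the optimal guarantees that follow from it.

## 3. Mathematical Setting

We use the feature types and split rules of Leboeuf et al. (2022). There are $p$ features, each real-valued, ordinal or nominal. A nominal feature $i$ takes values in $[N_i]=\{1,\dots,N_i\}$. An example $z$ consists of features $z_1,\dots,z_p$ and a label in $[n]$. We order the set $Z$ of all examples lexicographically.

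A *threshold node* tests a real-valued or ordinal feature. Its test is $z_i\le\theta$ or $z_i<\theta$, with $\theta\in[-\infty,\infty]$. A *nominal node* tests $z_i=C$, with $C\in\{0\}\cup[N_i]$. Examples that pass the test go left, and the others go right. Strict inequalities add no new partition of a finite sample. Infinite thresholds and the category $0$ give nodes that send everything to one child and can be deleted.

**Definition 1 (Skeleton).** A *skeleton* $\sigma$ is a rooted ordered binary tree with a feature $i(v)$ assigned to each internal node $v$. Its *structure* is the underlying unordered tree. A *tree on $\sigma$* adds a test at each node and a label at each leaf. We write $L$ for the number of leaves and $L_v$ for the number of leaves below $v$.

**Definition 2 (Complexity).** The complexity of a skeleton, and of any tree on it, is

$$\Lambda=L\log_2(2p)+\sum_{v\text{ nominal}}\log_2\min\{N_{i(v)},L_v\}.$$

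The sum is at most $L\log_2L$ however many categories there are, and at most $2L$ for a complete tree. There are at most $(4p)^{L-1}$ skeletons with $L$ leaves, so

$$\sum_\sigma e^{-3\Lambda(\sigma)}\le1.\tag{1}$$

A sample $S$ is a sequence of $m$ examples. In probabilistic statements they are drawn independently from an arbitrary distribution $\mathcal D$, and $\mathcal D_S$ denotes their empirical distribution. For a classifier $g$, let $E(g)\subseteq Z$ be the set of examples on which it errs. We put

$$R(g)=\mathcal D(E(g)),\qquad R_S(g)=\mathcal D_S(E(g)),\qquad k_S(g)=mR_S(g),\qquad \varphi(r,a)=\sqrt{\frac{ra}{m}}+\frac am.$$

The letters $K,K_0,K_1,\dots$ denote universal constants, and the constants hidden by $O$, $\Theta$ and $\lesssim$ are universal.

The following example shows that the placement of thresholds matters.

**Example 3 (A smallest consistent tree can be suboptimal).** Let $M=\lceil m/\ln m\rceil$. Give mass $1/4$ to each of $(0,0)$, $(M+1,0)$ and $(0,M+1)$, and mass $1/(4M)$ to each point $(j,M+1-j)$ with $j\in[M]$. The origin has label 1 and all other points have label 2.

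The expected number of unseen points is $m^{3/4-o(1)}$, and the events of being unseen are negatively correlated. By Chebyshev's inequality, with probability tending to one, the three heavy points are seen and some point $(j,M+1-j)$ is not. The three-leaf tree that predicts 1 exactly when $z_1\le j$ and $z_2\le M+1-j$ is then a smallest error-free tree. Its risk is $1/(4M)\sim(\ln m)/(4m)$.

## 4. Tight Trees as a Framework

Several examples may share a feature value, so moving a threshold can move many examples at once. To move them one at a time, we temporarily allow an example to go to both children.

Order $\mathbb R\times\mathbb Z\times Z$ lexicographically and adjoin a least element $-\infty$ and a greatest element $+\infty$. We call the elements of this ordered set *cuts*. At a threshold node on feature $i$, an example $z$ defines three cuts,

$$z^-=(z_i,-1,z),\qquad z^0=(z_i,0,z),\qquad z^+=(z_i,1,z).$$

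**Definition 4 (Relaxed tree).** A *relaxed tree* on $\sigma$ has a label at each leaf and routes examples as follows.

- A threshold node has a cut $c$. It sends $z$ left if $z^-<c$, and right if $z^+>c$.
- A nominal node has a category $C\in\{0\}\cup[N_i]$ and a *mark* $\mu\in Z\cup\{-\infty\}$. It sends $z$ left if $z_i=C$, and right if $z_i\ne C$ or $z<\mu$.

The tree *errs* on $z$ if $z$ reaches at least one leaf whose label differs from its own.

Every ordinary tree is a relaxed tree: use the marks $-\infty$ and cuts of the form $(\theta,\pm2,\cdot)$ or $\pm\infty$. Conversely, a relaxed tree $g$ can be *rounded* to an ordinary tree. Replace a cut $(\theta,j,\cdot)$ by the test $z_i\le\theta$ if $j\ge0$ and by $z_i<\theta$ if $j<0$. Keep infinite cuts as infinite thresholds, and forget the marks. The path of an example in the rounded tree is one of its paths in $g$, so **rounding creates no error on any example**. In particular, relaxed and ordinary trees on $\sigma$ have the same infimal risk, which we denote by $r_\sigma$.

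We next give each subtree a *pivot*, which is an example that it cannot accommodate. A threshold node moves its cut toward its pivot as far as the sample allows. The example that stops the cut is one that the expanding child cannot accommodate, so it becomes that child's pivot. The other child inherits the old pivot.

The root receives a dummy pivot $\star$. By convention, every tree errs on $\star$, and $\star$ has no category. We also fix a *default cut* at each threshold node. The default cuts are arbitrary until Section 7. A threshold node with pivot $w$ has the *target* $c^*=w^0$ if $w\ne\star$, and its default cut as target otherwise.

**Definition 5 (Tight tree).** Let $w\in Z\cup\{\star\}$.

A leaf is *$w$-tight with support $\{z\}$* if it carries the label of $z$ and errs on $w$. A leaf with label 1 is also $\star$-tight with empty support.

A relaxed tree whose root tests feature $i$ is *$w$-tight* if three conditions hold. Its left and right subtrees are $w_l$-tight and $w_r$-tight, with supports $B_l$ and $B_r$. The root sends every element of $B_l$ left and every element of $B_r$ right. Finally, one row of the following table applies, where $z$ denotes an example.

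| Case | Root | Condition | $(w_l,w_r)$ |
|---|---|---|---|
| T1 | threshold | $c=c^*$ | $(w,w)$ |
| T2 | threshold | $c=z^+>c^*$ | $(w,z)$ |
| T3 | threshold | $c=z^-<c^*$ | $(z,w)$ |
| N1 | nominal | $C=0$ and $\mu=-\infty$ | $(\star,w)$ |
| N2 | nominal | $C=z_i\ne w_i$, $\mu=-\infty$, and the right subtree errs on $z$ | $(\star,w)$ |
| N3 | nominal | $C=z_i=w_i$ and $\mu=z$ | $(w,z)$ |

The *support* of the tree is $B_l\cup B_r$, together with $z$ if the row mentions it.

A support has at most $2L-1$ elements. We write $\mathcal T_\sigma(S)$ for the set of $\star$-tight trees on $\sigma$ that have a support contained in $S$ and make no error on that support. This set is finite, because a tight tree is determined by the case and the example used at each vertex. It depends only on the set of examples in $S$, and can only grow when examples are added.

## 5. Combinatorial Analysis of Tight Trees

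The first theorem says that nothing is lost on the sample by considering only tight trees.

**Theorem 6 (Tightening).** *For every sample $S$ and every relaxed tree $h$ on $\sigma$, some $g\in\mathcal T_\sigma(S)$ is correct on every example of $S$ on which $h$ is correct.*

The proof, given in Appendix A, follows the recursive description above. The second theorem plays the role of a growth function bound.

**Theorem 7 (Number of tight trees).** *Let $d=6\Lambda(\sigma)$. For every sample $S$, of any size, and every $\beta>0$,*

$$\sum_{g\in\mathcal T_\sigma(S)}e^{-\beta k_S(g)}\le\Big(2+\frac1\beta\Big)^d.$$

The proof is in Appendix B. Its core is a uniqueness property: without nominal nodes, two tight trees that are correct on both of their supports must coincide.

**Corollary 8 (Minimal error sets).** *Among the subsets of $S$ that are error sets of trees on $\sigma$, at most $(2e+ek/d)^d$ are inclusion-minimal and have size at most $k$, for every $k\ge1$.*

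*Proof.* By Theorem 6 and rounding, each minimal error set is the error set of a member of $\mathcal T_\sigma(S)$. Apply Theorem 7 with $\beta=d/k$. ∎

This has the form of the Sauer–Shelah bound $(em/d)^d$, with the number of errors in place of the number of examples.

## 6. Statistical Analysis of Decision Trees

### 6.1 Trees on a Fixed Skeleton

**Theorem 9 (Excess risk of tight trees).** *Fix $\sigma$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal T_\sigma(S)$ satisfies*

$$R(g)-r_\sigma\le2\big(R_S(g)-r_\sigma\big)+K\varphi\big(r_\sigma,\Lambda(\sigma)+\ln(1/\delta)\big).$$

A direct union bound based on Theorem 7 would leave a logarithm of the number of errors. The proof in Appendix C removes it by showing that trees of nearly optimal risk have small packing numbers.

### 6.2 Trees of Arbitrary Size and Structure

We can now prove the main result.

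**Theorem 10 (Oracle inequality for a single tree).** *Let $\Sigma$ be any nonempty family of skeletons, possibly all of them. There is a learner that, given $S$ and $\delta\in(0,1)$, outputs an ordinary tree $\hat t$ on a skeleton of $\Sigma$ with the following property. For every distribution, with probability at least $1-\delta$,*

$$R(\hat t)\le\inf_t\Big\{R(t)+K\varphi\big(R(t),\Lambda(t)+\ln(1/\delta)\big)\Big\},$$

*where $t$ ranges over all trees on skeletons of $\Sigma$.*

*Proof.* Let $\hat g_\sigma$ minimize $R_S$ over $\mathcal T_\sigma(S)$, let $\hat r_\sigma=R_S(\hat g_\sigma)$, and let $\hat t_\sigma$ be the rounding of $\hat g_\sigma$. By Theorem 6, $\hat r_\sigma$ is the least empirical risk of any tree on $\sigma$. Put $a_\sigma=\Lambda(\sigma)+\ln(1/\delta)$ and $\varphi_\sigma=\varphi(r_\sigma,a_\sigma)$.

Apply Bernstein's inequality to a fixed tree of risk at most $r_\sigma+1/m$, and apply Theorem 9, each with failure probability $\delta e^{-3\Lambda(\sigma)}/2$. By (1), with probability at least $1-\delta$, every $\sigma$ satisfies

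$$\hat r_\sigma\le r_\sigma+K_1\varphi_\sigma,\qquad R(\hat t_\sigma)\le2\hat r_\sigma-r_\sigma+K_1\varphi_\sigma.$$

It follows that $r_\sigma\le R(\hat t_\sigma)\le\hat r_\sigma+2K_1\varphi_\sigma$. Hence

$$|r_\sigma-\hat r_\sigma|\le2K_1\varphi_\sigma\le r_\sigma/2+O(a_\sigma/m),$$

so $\varphi(\hat r_\sigma,a_\sigma)$ and $\varphi_\sigma$ agree up to a universal factor. For suitable constants $K_2$ and $K$, we therefore have

$$R(\hat t_\sigma)\le\hat r_\sigma+K_2\varphi(\hat r_\sigma,a_\sigma)\le r_\sigma+K\varphi_\sigma.$$

The middle expression is computable from the sample. The learner outputs $\hat t_\sigma$ for a skeleton that minimizes it. A minimizer exists because only finitely many skeletons have complexity below any given bound. ∎

The learner is thus structural risk minimization on the whole sample, followed by tightening and rounding. No example is held out.

### 6.3 The Minimax Rate on Real-valued Features

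**Corollary 11 (Minimax rate for every structure).** *Let $T$ be the class of trees of a fixed structure with $L\ge2$ leaves, on $\ell$ real-valued features and $n\ge2$ classes. Let $\Lambda=L\log_2(2\ell)$, $m\ge\Lambda$ and $0\le r\le1/3$. Then*

$$\inf_{\hat h}\ \sup_{\mathcal D:\ \inf_TR\le r}\Big(\mathbb E\,R(\hat h)-\inf_{t\in T}R(t)\Big)=\Theta\left(\sqrt{\frac{r\Lambda}{m}}+\frac\Lambda m\right).$$

*This holds whether $\hat h$ ranges over all learners or only over those that output a member of $T$.*

*Proof.* Apply Theorem 10 to the skeletons with this structure. They all have complexity $\Lambda$, so the learner minimizes $\hat r_\sigma$ and does not depend on $\delta$. Integrating the tail bound gives the upper bound. The lower bound is proved in Appendix D. ∎

## 7. Application to Pruning

The learner of Theorem 10 minimizes the empirical risk exactly, which is computationally hard in general. Tightening a given tree is much cheaper.

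**Theorem 12 (Fast tightening).** *There is an algorithm that takes a sample $S$ and a tree $t$ with $L$ leaves, and returns a tree $t'$ on the same skeleton with no new error on $S$. With unit-cost comparisons, it runs in time $(L+p)\,m^{1+o(1)}$. With probability at least $1-\delta$, simultaneously for all input trees $t$,*

$$R(t')\le\frac{2k_S(t)+70\Lambda(t)+3\ln(1/\delta)}{m}.$$

The proof is in Appendix E. Since the bound is uniform, $t$ may have been grown and pruned on $S$ by any method.

Without nominal features, minimizing this bound over the prunings of an overgrown tree is exactly cost-complexity pruning (Breiman et al., 1984), at a price of $35\log_2(2p)$ errors per leaf. This price does not grow with $m$ and needs no cross-validation. By Example 3, the bound would be false without the final tightening step. We have not optimized the constants and make no claim about empirical performance.

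## 8. Conclusion

Every decision tree can be tightened without new training errors, and the number of tight trees with few errors is bounded independently of the sample size. As a consequence, a single tree attains the minimax rate on real-valued features for every structure, and its size can be chosen without validation data.

The upper bounds also cover categorical features with arbitrarily many categories. We have not proved matching lower bounds for them. In particular, it remains open whether the nominal term in $\Lambda$ is needed for very unbalanced trees.

## Appendix A. Proof of the tightening theorem

Fix $h$. Call a relaxed subtree *admissible* if each of its nominal nodes uses either the category of $h$ at that node or the category $0$. A finite set *fits at $v$* if some admissible subtree rooted at $v$ makes no error on it. Subsets of fitting sets fit, and no set containing $\star$ fits.

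**Lemma 13.** *Suppose that $A$ fits at $v$ and $A\cup\{w\}$ does not. Then there is an admissible $w$-tight subtree at $v$ that has support contained in $A$ and makes no error on $A$.*

Theorem 6 follows by taking $v$ to be the root, $A$ to be the set of examples of $S$ on which $h$ is correct, and $w=\star$.

*Proof.* We use induction on $L_v$. At a leaf, choose any $z\in A$ and use its label. If $A$ is empty, then $w=\star$ and we use label 1. At a node, we specify its parameters and a pair (set, pivot) for each child. Each set consists of examples sent to that child, and each pair satisfies the hypothesis of the lemma.

**Threshold nodes.** Let $A_l(c)$ and $A_r(c)$ be the subsets of $A$ that the cut $c$ sends left and right.

The set $A_l(c)$ fits on the left exactly when $c\le c_{\max}$, where $c_{\max}$ is defined as follows. If $A$ fits on the left, then $c_{\max}=+\infty$. Otherwise, add the examples of $A$ in increasing order of $z^-$ until some $z$ makes the set fail to fit, and put $c_{\max}=z^-$. In that case $A_l(c_{\max})\cup\{z\}$ does not fit on the left.

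Symmetrically, $A_r(c)$ fits on the right exactly when $c\ge c_{\min}$. Either $c_{\min}=-\infty$, or $c_{\min}=z^+$ for some $z\in A$ such that $A_r(c_{\min})\cup\{z\}$ does not fit on the right.

Since $A$ fits at $v$, we have $c_{\min}\le c_{\max}$. Choose

- $c=c^*$ if $c_{\min}\le c^*\le c_{\max}$ (case T1);
- $c=c_{\min}$ if $c_{\min}>c^*$ (case T2);
- $c=c_{\max}$ if $c_{\max}<c^*$ (case T3).

The children receive $A_l(c)$ and $A_r(c)$, with the pivots in the table. We have just checked the hypothesis for a child with pivot $z$.

It remains to check that $A_l(c)\cup\{w\}$ does not fit on the left when $c\ge c^*$; the statement for the right child when $c\le c^*$ is symmetric. This is clear if $w=\star$. Otherwise let $c'=\max\{c,w^+\}$. No cut of the form $z^-$ lies between $w^0$ and $w^+$, so $A_l(c')=A_l(c)$. Moreover, $A_r(c')\subseteq A_r(c)$, and $c'$ sends $w$ only to the left. If $A_l(c)\cup\{w\}$ fit on the left, then $A\cup\{w\}$ would fit at $v$, a contradiction.

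**Nominal nodes.** Let $C$ be the category of $h$ at $v$. Put $A_==\{z\in A:z_i=C\}$ and $A_{\ne}=A\setminus A_=$. Both admissible categories send $A_{\ne}$ right, so $A_{\ne}$ fits on the right. There are three cases.

1. *Either $A_=$ does not fit on the left, or $w_i=C$ and $A$ fits on the right.* In both situations $A$ fits on the right. The set $A\cup\{w\}$ does not, since it would then fit at $v$ with category $0$. Use N1 with the pairs $(\varnothing,\star)$ and $(A,w)$.

2. *$A_=$ fits on the left, $w_i=C$, and $A$ does not fit on the right.* Then $A_=\cup\{w\}$ does not fit on the left, since otherwise $A\cup\{w\}$ would fit at $v$. Add the elements of $A_=$ to $A_{\ne}$ in increasing order, and let $z$ be the first that makes the set fail to fit on the right. Use N3 with the pairs $(A_=,w)$ and $(A_{\ne}\cup\{z'\in A_=:z'<z\},z)$.

3. *$A_=$ fits on the left and $w_i\ne C$.* Then $A_{\ne}\cup\{w\}$ does not fit on the right, for the same reason. Build the right subtree from $(A_{\ne},w)$. If it errs on some $z\in A_=$, use N2 and build the left subtree from $(A_=,\star)$. Otherwise it is correct on all of $A$, and we use N1 with the left pair $(\varnothing,\star)$. ∎

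## Appendix B. Proof of the bound on the number of tight trees

For each tight tree, fix the cases and examples that witness its tightness. Let $B_v$ and $w_v$ be the support and pivot of its subtree at $v$. A category *occurs at* a nominal node $v$ if some example in $B_v\cup\{w_v\}$ has that value of feature $i(v)$.

Let $g$ be tight and let $g'$ be a relaxed tree on the same skeleton. We say that $g'$ *respects* $g$ if, at every nominal node, the category of $g'$ either equals that of $g$ or does not occur at that node of $g$. This relation passes to corresponding subtrees.

### B.1 The pivot cannot be accommodated

**Lemma 14.** *Let $g$ be $w$-tight with support $B$. Every relaxed tree $g'$ that respects $g$ errs on an element of $B\cup\{w\}$.*

*Proof.* We may assume $w\ne\star$. At a leaf, $w$ and the support example have different labels. At a node, by induction, it suffices to find a child whose pivot is not $\star$ and to which $g'$ sends both that pivot and that child's support. Primes denote the parameters of $g'$.

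- **T1.** If $c'\ge c$, then $B_l\cup\{w\}$ goes left. Otherwise $B_r\cup\{w\}$ goes right.
- **T2.** If $c'\ge c$, then $B_l\cup\{w\}$ goes left, since $w^-<w^0<c$. Otherwise $c'<z^+$, and $B_r\cup\{z\}$ goes right.
- **T3.** This is symmetric to T2.
- **N1 and N2.** No element of $B_r\cup\{w\}$ has category $C$. Since $g'$ respects $g$, none has category $C'$. They all go right.
- **N3.** If $C'=C$, then $B_l\cup\{w\}$ goes left. Otherwise $C'$ does not occur, and $B_r\cup\{z\}$ goes right. ∎

### B.2 Uniqueness

**Lemma 15.** *Let $g$ and $g'$ be $w$-tight trees on the same skeleton, with supports $B$ and $B'$. If they respect each other and neither errs on $B\cup B'$, then $g=g'$.*

*Proof.* We use induction. Two leaves carry the label of any element of $B\cup B'$, or both carry label 1 if this set is empty.

At a node, it suffices to show that the two roots have the same parameters. They then route examples identically and give their children the same pivots. Both send $B_l\cup B'_l$ left and $B_r\cup B'_r$ right, so the induction hypothesis applies to each pair of children.

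*Threshold node.* Suppose $c<c'$. If $c'>c^*$, then $g'$ is in case T2 with $c'=(z')^+$. The root of $g$ sends $B'_r\cup\{z'\}$ right. By Lemma 14 applied to $g'_r$, the tree $g$ errs on one of these examples, a contradiction. If $c'\le c^*$, then $g$ is in case T3 with $c=z^-$. Now $g'$ sends $B_l\cup\{z\}$ left, which gives the same contradiction.

*Nominal node with $C=C'$.* The category and $w$ determine the case, so it is the same for both trees. The marks can differ only in case N3. If they satisfy $z<z'$, then $g'$ sends $B_r\cup\{z\}$ right, and Lemma 14 again gives a contradiction.

*Nominal node with $C\ne C'$.* No example of $B\cup\{w\}$ has category $C'$, and no example of $B'\cup\{w\}$ has category $C$. Hence neither tree is in case N3. Both right subtrees have pivot $w$, and both roots send $B_r\cup B'_r$ right. By induction, $g_r=g'_r$. One of the two categories is nonzero, say $C$, so $g$ is in case N2 and $g_r$ errs on its example $z\in B$. But $g'$ sends $z$ right and therefore errs on it, a contradiction. ∎

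### B.3 Proof of Theorem 7

Keep each entry of $S$ with probability $q=1-e^{-\beta}$. At each nominal node $v$, select each category with probability $1/(M_v+1)$, where $M_v=\min\{N_{i(v)},2L_v\}$. All these choices are independent. Note that at most $M_v$ categories occur at $v$ in any tight tree.

Say that $g\in\mathcal T_\sigma(S)$ *survives* if the following hold.

1. The first occurrence in $S$ of each of its support examples is kept.
2. No entry on which it errs is kept.
3. At each nominal node, its category is selected unless that category is $0$, and no other category occurring at that node is selected.

The first two conditions concern disjoint entries, because $g$ is correct on its support. Since $(1-1/(M+1))^M\ge1/e$, the survival probability is at least

$$q^{2L}e^{-\beta k_S(g)}\prod_{v\text{ nominal}}\frac1{e(M_v+1)}.$$

Two survivors respect each other and are correct on both supports. By Lemma 15 they coincide, so the survival probabilities sum to at most one. We have $1/q\le1+1/\beta$ and $e(M_v+1)\le16\min\{N_{i(v)},L_v\}$. Therefore

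$$\sum_ge^{-\beta k_S(g)}\le\Big(1+\frac1\beta\Big)^{2L}16^L\prod_{v\text{ nominal}}\min\{N_{i(v)},L_v\}\le\Big(2+\frac1\beta\Big)^{6\Lambda}.\qquad∎$$

## Appendix C. Proof of the excess risk bound

Throughout this appendix, $r=r_\sigma$ and $d=6\Lambda(\sigma)$. For relaxed trees, let $\rho(g,h)=\mathcal D(E(g)\,\triangle\,E(h))$, and let $\rho_Y$ be its empirical version on a sample $Y$.

### C.1 Symmetrization

**Lemma 16.** *Let $\mathcal T(S)$ be a finite family of relaxed trees that depends only on the set of examples in $S$ and grows with this set. Suppose that $\sum_{g\in\mathcal T(U)}e^{-\beta k_U(g)}\le Q$ for every sample $U$ of size $2m$. Fix $\lambda\in\mathbb R$ and, for each relaxed tree $g$, a set $G_g\subseteq Z$. With probability at least $1-\delta$, every $g\in\mathcal T(S)$ satisfies*

$$\lambda(\mathcal D-\mathcal D_S)(G_g)\le\frac{\lambda^2}2(\mathcal D+\mathcal D_S)(G_g)+\beta\big(R(g)+R_S(g)\big)+\frac{\ln(Q/\delta)}m.$$

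*Proof.* Let $S'$ be an independent copy of $S$, let $U=(S,S')$, and define

$$F_g=m\lambda(\mathcal D_{S'}-\mathcal D_S)(G_g)-\frac{m\lambda^2}2(\mathcal D_{S'}+\mathcal D_S)(G_g)-\beta k_U(g).$$

Swap the $j$-th entries of $S$ and $S'$ independently with probability $1/2$. This changes neither the law of $U$, nor $\mathcal T(U)$, nor $k_U$. Since $\cosh x\le e^{x^2/2}$, the average of $e^{F_g}$ over the swaps is at most $e^{-\beta k_U(g)}$. Hence $\mathbb E\sum_{g\in\mathcal T(U)}e^{F_g}\le Q$.

Restricting the sum to $\mathcal T(S)$ and applying Jensen's inequality to $S'$ gives $\mathbb E\sum_{g\in\mathcal T(S)}\exp\mathbb E[F_g\mid S]\le Q$. Markov's inequality completes the proof. ∎

Take $G_g=E(g)$, $\lambda>0$ and $\beta=\lambda^2/2$. By Theorem 7, with probability at least $1-\delta$, every $g\in\mathcal T_\sigma(S)$ satisfies

$$R(g)-R_S(g)\le\lambda\big(R(g)+R_S(g)\big)+\frac{d\ln(2+2/\lambda^2)+\ln(1/\delta)}{\lambda m}.\tag{2}$$

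### C.2 Packing nearly optimal trees

**Lemma 17.** *Let $0<u\le r$. Suppose that the relaxed trees $h_1,\dots,h_M$ on $\sigma$ have risk at most $r+u$ and pairwise distances $\rho>16u$. Then $\ln M\lesssim d\ln(2r/u)$.*

*Proof.* Put $b=\ln M+d\ln(2r/u)$, and draw a sample $Y$ of size $m'=\lceil K_0rb/u^2\rceil$. For a large enough $K_0$, each of the following statements fails with probability at most $1/4$.

1. $R_Y(h_j)\le r+2u$ for all $j$. Bernstein's inequality bounds the failure probability by $Me^{-m'u^2/(5r)}$.
2. $\rho_Y(h_j,h_k)>8u$ for all $j\ne k$. Chernoff's inequality bounds the failure probability by $M^2e^{-2m'u}$.
3. $R_Y(g)\ge r-u$ for all $g\in\mathcal T_\sigma(Y)$. Apply (2) to $Y$ with $\lambda=u/(4r)$ and $\delta=1/4$. Its last term is at most $u/2$, so $R_Y(g)\ge(1-2\lambda)r-u/2=r-u$.

Fix a sample $Y$ satisfying all three. Theorem 6 gives $g_j\in\mathcal T_\sigma(Y)$ whose errors on $Y$ are among those of $h_j$. Then

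$$\rho_Y(g_j,h_j)=R_Y(h_j)-R_Y(g_j)\le3u.$$

By statement 2 and the triangle inequality, the trees $g_j$ are distinct. Each makes at most $3rm'$ errors on $Y$. Theorem 7 with $\beta=b/(6rm')$ now gives

$$\ln M\le\frac b2+d\ln\Big(2+\frac{6rm'}b\Big)\le\frac{\ln M}2+\frac d2\ln\frac{2r}u+d\ln\Big(2+\frac{12K_0r^2}{u^2}\Big).$$

Rearranging proves the lemma. ∎

### C.3 Proof of Theorem 9

Let $a=d+\ln(1/\delta)$ and $\varepsilon=\varphi(r,a)$. For a relaxed tree $g$, write $\Delta=R(g)-r\ge0$. It suffices to show that, with probability at least $1-\delta$,

$$R(g)-R_S(g)\le\Delta/2+O(\varepsilon)\quad\text{for all }g\in\mathcal T_\sigma(S).\tag{3}$$

Put $u_j=2^j\varepsilon$, and let $J\ge0$ be the least integer with $u_J\ge r$. We have $u_J\le\max\{\varepsilon,2r\}$, $a/m\le\varepsilon$ and $ra/m\le\varepsilon^2$. Hence

$$a/m\le2^{1-J}\varepsilon.\tag{4}$$

**Step 1: nets.** For $0\le j<J$, let $H_j$ be a maximal set of relaxed trees with risk at most $r+u_j$ and pairwise distances greater than $16u_j$. By Lemma 17, $\ln|H_j|\lesssim d(J-j+1)$. Let $H_J=\{h^*\}$, where $R(h^*)\le r+\varepsilon$, and let $H=\bigcup_jH_j$. These sets do not depend on $S$.

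Each $h\in H_j$ with $j<J$ has a *parent* $h'\in H_{j+1}$ with $\rho(h,h')\le16u_{j+1}$. This follows from maximality if $j+1<J$, and from $\rho(h,h^*)\le R(h)+R(h^*)\le4u_J$ otherwise.

Moreover, every relaxed tree $g$ has some $h\in H$ with

$$\rho(g,h)\le16(\varepsilon+2\Delta).\tag{5}$$

If $\Delta\le u_j$ for some $j<J$, use $H_j$ for the least such $j$. Otherwise $r\le\max\{\varepsilon,2\Delta\}$, and $h^*$ satisfies (5).

**Step 2: chaining.** Apply Bernstein's inequality to the difference of the error indicators of $h\in H_j$ and its parent $h'$, with failure probability $\delta2^{-k-2}/|H_j|$, where $k=J-j\ge1$. Using (4), we get

$$(R-R_S)(h)-(R-R_S)(h')\lesssim\sqrt{\frac{u_ja(k+1)}m}+\frac{a(k+1)}m\lesssim\varepsilon\Big(\sqrt{(k+1)2^{-k}}+(k+1)2^{-k}\Big).$$

The right-hand side is summable in $k$. Bernstein's inequality also gives $(R-R_S)(h^*)\lesssim\varepsilon$, with failure probability $\delta/4$. Summing along the chain of parents shows that, with probability at least $1-\delta/2$,

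$$R(h)-R_S(h)\lesssim\varepsilon\quad\text{for all }h\in H.\tag{6}$$

**Step 3: from the nets to tight trees.** Put $\lambda=1/256$ and $\beta=\lambda2^{-J}/24$. For each $h\in H$, apply Lemma 16 to $G=E(g)\setminus E(h)$ with parameter $\lambda$, and to $G'=E(h)\setminus E(g)$ with parameter $-\lambda$. Give each application failure probability $\delta/(4|H|)$. Solving the resulting inequalities shows that, with probability at least $1-\delta/2$, all $g\in\mathcal T_\sigma(S)$ and $h\in H$ satisfy

$$(\mathcal D-\mathcal D_S)(G)\le\lambda\mathcal D(G)+W,\qquad(\mathcal D_S-\mathcal D)(G')\le2\lambda\mathcal D(G')+2W,$$

where

$$W=\frac{2^{-J}}{24}\big(R(g)+R_S(g)\big)+\frac{d\ln(2+1/\beta)+\ln(4|H|/\delta)}{\lambda m}.$$

The last term is $O(a(J+1)/m)$, which is $O(\varepsilon)$ by (4). We may assume that $R_S(g)\le R(g)$, since (3) is trivial otherwise. As $2^{-J}r\le\varepsilon$, this gives $3W\le\Delta/4+O(\varepsilon)$.

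Choose $h$ as in (5) and add the two inequalities:

$$(R-R_S)(g)-(R-R_S)(h)\le2\lambda\rho(g,h)+3W\le\Delta/2+O(\varepsilon).$$

Together with (6), this proves (3). ∎

## Appendix D. Proof of the lower bound

We use Theorems 14.1 and 14.5 of Devroye, Györfi and Lugosi (1996). They give the following bounds for every binary class of VC dimension $V\ge2$ and every learner.

- If $m\ge V-1$, the supremum of the expected risk over distributions with best risk $0$ is at least $\frac{V-1}{2em}(1-\frac1m)$.
- If $0<r\le1/3$ and $m\ge9(V-1)/(2r)$, the supremum of the expected excess risk over distributions with best risk $r$ is at least $e^{-8}\sqrt{r(V-1)/(24m)}$.

Let $b=\lfloor\log_2(\ell+1)\rfloor+1$. A set of $b$ points has $2^{b-1}-1\le\ell$ partitions into two nonempty parts. As in Yıldız (2015), we can therefore choose $P\subseteq\{0,1\}^\ell$ of size $b$ such that each of these partitions is induced by a coordinate. For $j\le\lfloor L/2\rfloor$, put $P_j=P+(2j,\dots,2j)$.

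Draw the structure in the plane and number its leaves from left to right. Let node $k$ be the lowest common ancestor of leaves $k$ and $k+1$, and give it the threshold $k+3/2$. Whatever features are chosen, a point of $P_j$ goes right at any node $k\le2j-2$ and left at any node $k\ge2j$. It therefore ends in leaf $2j-1$ or leaf $2j$, as decided by node $2j-1$. By choosing that node's feature and the two labels, we can realize any binary labeling of $P_j$, independently for each $j$.

Hence $T$ shatters a set of size $V=b\lfloor L/2\rfloor\ge2$, and $\Lambda/9\le V-1\le\Lambda$. Apply the two cited bounds to distributions with two labels supported on this set. When $m<9(V-1)/(2r)$, we have $\varphi(r,\Lambda)=O(\Lambda/m)$, so the first bound suffices. Otherwise the larger of the two bounds is of order $\varphi(r,\Lambda)$. ∎

## Appendix E. Proof of the fast tightening theorem

Let $s=\lceil\log_2(2m+1)\rceil$. Call a vertex *large* if $L_v>s$, and *small* otherwise. A *fork* is a node with two large children. The lowest large vertices have disjoint sets of leaves, so there are fewer than $L/s$ forks.

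We choose the default cuts as follows. At a threshold fork, use a cut that splits $S$ exactly as the test of $t$ does. It can be taken to be $-\infty$ or $(z_i,2,z)$ for some $z\in S$. At any other threshold node, use $+\infty$ if the left child has no more leaves than the right child, and $-\infty$ otherwise. The algorithm runs the construction of Appendix A with $h=t$ and rounds the result.

**Testing whether a set fits.** At a threshold node, binary search finds the largest set that a cut can send to the smaller child while still fitting there. This takes at most $\log_2m+2$ recursive tests, and one test at the other child then decides the question. At a nominal node, first test $A_=$ on the left. Then test $A_{\ne}$ on the right if the answer is positive, and $A$ otherwise.

A downward path from a small vertex enters a smaller child at most $\log_2s$ times. A test at a small vertex therefore makes at most $2s(\log_2m+2)^{\log_2s}=m^{o(1)}$ recursive calls. Once the examples have been ranked, in time $O(pm\log m)$, each call costs $O(m\log m)$.

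**No test is needed at a large vertex.** We claim that every large vertex receives the pivot $\star$, together with a set on which the corresponding subtree of $t$ is correct. This holds at the root, and it is preserved in each of the three possible situations.

- At a threshold fork, the default cut lies in $[c_{\min},c_{\max}]$. Case T1 applies, and the set is split as in $t$.
- At another large threshold node, suppose that the left child is the smaller one. It is then small. The chosen cut is $c_{\max}$, which requires tests only on the left. The right child receives the pivot $\star$ and a subset of what $t$ sends to it.
- At a large nominal node, case 3 of Appendix A applies without any test. Each child receives the pivot $\star$ and a subset of what $t$ sends to it.

Each node thus requires $O(\log m)$ tests, all at small vertices. Case 3 also needs the errors of the constructed right subtree. We store the errors of every constructed subtree on all of $S$, which takes $O(m)$ time per vertex. The total running time is $(L+p)m^{1+o(1)}$.

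**The risk bound.** Keep $s$ fixed. For a sample $U$, let $\mathcal T(U)$ be the union of the families $\mathcal T_\sigma(U)$ over all choices of fork cuts of the form $-\infty$ or $(z_i,2,z)$ with $z\in U$. This family grows with $U$. If $U$ has size $2m$, there are at most $(2m+1)^{L/s}\le2^L$ such choices. By Theorem 7, Lemma 16 applies with $\beta=1/24$ and $Q=2^L26^{6\Lambda}$.

Take $G_g=E(g)$, $\lambda=1/2$ and failure probability $\delta e^{-3\Lambda}$. Then every $g\in\mathcal T(S)$ satisfies

$$R(g)\le2R_S(g)+\frac{3\big(\ln Q+3\Lambda+\ln(1/\delta)\big)}m\le\frac{2k_S(g)+70\Lambda+3\ln(1/\delta)}m.$$

By (1), this holds for all skeletons with probability at least $1-\delta$. The constructed tree $g$ belongs to $\mathcal T(S)$ and satisfies $k_S(g)\le k_S(t)$ and $R(t')\le R(g)$. ∎
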